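\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RFM}{\mathcal{R}_{\mathrm{FM}}}
\newcommand{\RiMF}{\mathcal{R}_{\mathrm{iMF}}}

\title{Sharp posterior stability for few-step improved MeanFlow\\ via randomly shifted geometric schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

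\begin{document}
\maketitle

\begin{abstract}
A prior known only through samples can be represented by a few-step improved MeanFlow (iMF) map, and the posterior can then be sampled in the Gaussian source space of that map. If the population risk of the network is $\delta$, the known guarantee bounds the transport error by $O(\delta^{1/4})$ and the Wasserstein posterior error by $O(\delta^{1/8})$, for any number of steps. We keep the network and change only the generation schedule and a final scalar factor. With $K$ steps on a randomly shifted geometric grid, the transport error is $\widetilde O(\delta^{2K/(4K+1)})$. The posterior error has the same order when the weight is bounded below, and is $\widetilde O(\delta^{K/(4K+1)})$ for all bounded Lipschitz weights. We assume neither smoothness of the prior nor a modulus of continuity in time for the residual. The main step shows that an accurate Lipschitz network itself controls the Fisher information of the noised prior. Lower bounds show that these exponents are optimal for every $K$, over all schedules and all post-processing maps. When the number of steps is unrestricted, the optimal transport error in dimension $d$ has order exactly $\sqrt{\delta\log(d/\delta)}$.
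\end{abstract}

\section{Introduction}

Many Bayesian problems come with examples of the unknown but no formula for its prior density. A generative model fitted to the examples can stand in for the prior. The resulting inference is then only as reliable as the link between the training loss of that model and the error of the posterior.

Formally, given a prior $\pi_0$ on $\R^d$ and a likelihood or general weight $\ell_y\ge0$ \citep{stuart,bissiri}, the target is
\[
\pi^y(\dd x)=Z_y^{-1}\ell_y(x)\,\pi_0(\dd x),\qquad Z_y=\int\ell_y\,\dd\pi_0 .
\]
Source-space methods \citep{sgfm,spt,lhw} learn a map $S_\theta$ that pushes $\gamma=\N(0,I_d)$ approximately to $\pi_0$. They run MCMC on $\nu_\theta^y\propto(\ell_y\circ S_\theta)\gamma$ and return samples from $(S_\theta)_\#\nu_\theta^y$. Every MCMC update evaluates $S_\theta$, so the map should use few network calls.

The guarantees in \citep{sgfm} and \citep{spt} start from a uniform velocity error and an $L^2$ map error, respectively, and reach the training loss at most through an exactly integrated flow. Luu, Hartmann and Wang \citep{lhw} gave a guarantee for the few-step map that is actually implemented. For an improved MeanFlow (iMF) network \citep{imf} with joint population risk $\delta$, they bound the $L^2$ transport error by $O(\delta^{1/4})$ and the $W_2$ posterior error by $O(\delta^{1/8})$ \citep[Thms.~3.7 and 3.9, Cor.~3.10]{lhw}. The exponent falls from $1/2$ to $1/4$ because the risk averages over all destination times, while a fixed schedule uses only $K$ of them. To pass from one to the other, they assume that the squared residual is Lipschitz in the destination time. Their bound does not improve with $K$.

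In this work we determine the best exponents that $K$ steps of the same network can achieve.

\paragraph{Contributions.}
We run the network on a geometric grid with one random shift, stop at a small time $t_0$, and divide the output by $1-t_0$. This removes the Lipschitz assumption in time and gives the exponents in Table~\ref{tab:rates} (Theorem~\ref{thm:map} and Corollary~\ref{cor:end}). Stopping at $t_0$ would normally cost an error of order $t_0$. We prove that for a spatially Lipschitz network the cost is of order $t_0^2\log(1/t_0)$, plus a term controlled by the risk, without any smoothness assumption on the prior (Proposition~\ref{prop:stop}). We also remove the dimension from the transport-to-posterior constant of \citep{lhw} (Theorem~\ref{thm:post}). Finally, we prove matching lower bounds that are uniform in $K$ (Theorem~\ref{thm:lower}). For fixed schedules the exponents of \citep{lhw} cannot be improved (Remark~\ref{rem:fixed}), so some change of schedule is necessary.

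\begin{table}[h]
\centering\small
\caption{Exponent of $\delta$ in the error bounds, up to logarithms. The last three columns are optimal.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
& \citep{lhw}, any $K$ & $K=1$ & $K$ steps & $K\asymp\log(d/\delta)$\\
\midrule
Transport error in $L^2(\gamma)$ & $1/4$ & $2/5$ & $2K/(4K+1)$ & $1/2$\\
Posterior $W_2$, bounded Lipschitz weight & $1/8$ & $1/5$ & $K/(4K+1)$ & $1/4$\\
Posterior $W_2$, weight also bounded below & $1/8$ & $2/5$ & $2K/(4K+1)$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Other related work}

\paragraph{Flow-map error analysis.}
Integrating an Eulerian residual along characteristics is due to Boffi, Albergo and Vanden-Eijnden \citep{boffi24}, and our local estimate \eqref{eq:local} is the iMF version from \citep{lhw}. The papers \citep{boffi24,boffi25} state $W_2$ bounds proportional to the square root of related losses. For the destination-averaged risk studied here, Theorem~\ref{thm:lower} shows that a bound of order $\sqrt\delta$ is impossible without further assumptions. Wang, Wang and Zhu \citep{wwz} observe that averaging over destinations can hide an error at a prescribed destination. They therefore fit one network per destination, and prove finite-sample rates for that procedure. We work with a single two-time network and its population risk.

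\paragraph{Time grids.}
Geometric grids with early stopping are standard for diffusion models \citep{benton}, and random evaluation times underlie the randomized midpoint method \citep{shenlee}. In both cases the purpose is to control discretization error, which iMF does not have. Schedules for consistency models, which add fresh noise between steps, are studied in \citep{chen,spag}.

\paragraph{Prior-to-posterior stability.}
Perturbation bounds in $W_1$ and other integral probability metrics are given in \citep{sprungk,garbuno,hosseini}. Our $W_2$ bounds use the Gaussian source through the inequalities of Talagrand \citep{talagrand} and Peyre \citep{peyre}.

\section{Background}

\subsection{Flow matching}

For independent $X\sim\pi_0$ and $Z\sim\gamma$, let $p_t$ be the law of $W_t=(1-t)X+tZ$, and let $v(w,t)=\E[Z-X\mid W_t=w]$. Flow matching \citep{lipman} fits a field $v_\theta$ to $v$, with risk
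\[
\RFM(\theta)=\int_0^1\|(v_\theta-v)(\cdot,t)\|_{L^2(p_t)}^2\,\dd t .
\]

\subsection{Improved MeanFlow}

MeanFlow \citep{mf} learns an average velocity $u_\theta(w,r,t)$, so that
\[
F_{r,t}(w):=w-(t-r)u_\theta(w,r,t)
\]
approximates the flow of $v$ from time $t$ to time $r$. The iMF residual \citep{imf} is
\[
\bar q_\theta(w,r,t):=u_\theta(w,r,t)-v(w,t)+(t-r)\big[\partial_tu_\theta(w,r,t)+\partial_wu_\theta(w,r,t)\,v_\theta(w,t)\big],
\]
and for $\lambda>0$ the joint risk is
\[
\mathcal R(\theta):=\RiMF(\theta)+\lambda\RFM(\theta),\qquad
\RiMF(\theta):=\int_0^1\!\!\int_0^1\|\bar q_\theta(\cdot,r,t)\|_{L^2(p_t)}^2\,\dd r\,\dd t .
\]
The risk differs from the population training loss by a constant. It therefore equals the training suboptimality plus the approximation error of the model class \citep[Sec.~3.2]{lhw}.

Throughout, $\delta>0$ is any number with $\mathcal R(\theta)\le\delta$. The letters $c,C$ denote positive universal constants that may change from line to line, and $I(\mu)=\int\|\nabla\log\mu\|^2\dd\mu\in[0,\infty]$ is the Fisher information.

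\section{Source-space sampling with a shifted geometric schedule}

\subsection{The schedule and its transport error}

\begin{assumption}[Prior and marginal flow]\label{ass:flow}
The prior has a finite second moment. For $0\le s\le t\le1$, the ODE $\dot w_s=v(w_s,s)$ has a measurable flow $\varphi_{s,t}$, defined $p_t$-a.e., with absolutely continuous trajectories and $(\varphi_{s,t})_\#p_t=p_s$.
\end{assumption}

\begin{assumption}[Regularity of the learned average velocity]\label{ass:net}
The field $u_\theta$ is $C^1$ on $\R^d\times[0,1]^2$, and is $L$-Lipschitz in $w$ uniformly in $(r,t)$.
\end{assumption}

These are Assumptions 3.1 and 3.2 of \citep{lhw}, together with the Lipschitz condition through which that paper verifies its spatial hypotheses. Remark~\ref{rem:weak} covers the weaker form of those hypotheses. The map $S:=\varphi_{0,1}$ pushes $\gamma$ exactly to $\pi_0$.

Fix an integer $K\ge1$ and a depth $\beta\ge1$. Put $\kappa:=\min\{K,\beta/K\}$ and $D:=(\beta+\kappa)/K$. Draw $U\sim\operatorname{Unif}[0,\kappa]$ once, and set
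\begin{equation}\label{eq:schedule}
t_K:=1,\qquad t_k:=e^{U-(K-k)D}\quad(0\le k<K),\qquad
S_\theta:=\frac{F_{t_0,t_1}\circ\cdots\circ F_{t_{K-1},t_K}}{1-t_0}.
\end{equation}
Then $t_0\le e^{-\beta}<1/2$. Once $U$ is drawn, $S_\theta$ is a deterministic $2e^L$-Lipschitz map that costs $K$ network calls. For $K=1$ it is $S_\theta(z)=z/(1-t_0)-u_\theta(z,t_0,1)$. Define the squared transport error and the stopping error by
\[
\mathcal E:=\|S_\theta-S\|_{L^2(\gamma)}^2,\qquad
\Theta(\beta):=\sup_{0\le r\le e^{-\beta}}\Big\|\frac{\varphi_{r,1}}{1-r}-S\Big\|_{L^2(\gamma)}.
\]

\begin{proposition}[Stopping error]\label{prop:stop}
Under Assumption~\ref{ass:flow},
\begin{equation}\label{eq:stop-basic}
\Theta(\beta)\le2\min\big\{\sqrt d\,e^{-\beta},\ \sqrt{I(\pi_0)}\,e^{-2\beta}\big\}.
\end{equation}
If Assumption~\ref{ass:net} also holds, then, even when $I(\pi_0)=\infty$,
\begin{equation}\label{eq:stop}
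\Theta(\beta)\le C\Big[(1+L)\sqrt d\,\beta e^{-2\beta}+\big(\sqrt\beta+L/\sqrt\lambda\big)\sqrt\delta\Big].
\end{equation}
\end{proposition}

The quantity $\Theta(\beta)$ depends only on the prior. Thus \eqref{eq:stop} says that a prior which some Lipschitz network fits well already behaves like a smooth prior, down to the accuracy of the fit. The proof is in Appendix~\ref{app:stop}.

To state the rate, write $N:=\log(d/\delta)$ and, for $N\ge6$,
\begin{equation}\label{eq:rate}
\varrho_K(\delta):=
\begin{cases}
(1+K^2/N)^{1/2}\,d^{\frac1{8K+2}}\,\delta^{\frac{2K}{4K+1}},&K\le N/6,\\[2pt]
\sqrt{\delta N},&K>N/6.
\end{cases}
\end{equation}

\begin{theorem}[Transport error]\label{thm:map}
Let $\Gamma_K(\beta):=\max\{1,K^2/\beta\}\,e^{\beta/K}$. Under Assumptions~\ref{ass:flow} and~\ref{ass:net}, the map \eqref{eq:schedule} satisfies
\begin{equation}\label{eq:map}
(\E_U\mathcal E)^{1/2}\le2e^L\Big(\sqrt{e\,\Gamma_K(\beta)}+L/\sqrt\lambda\Big)\sqrt\delta+\Theta(\beta).
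\end{equation}
Suppose $N\ge6$. If $K\le N/6$ and $\beta=K(N+2\log N)/(4K+1)$, then
\begin{equation}\label{eq:map-rate}
(\E_U\mathcal E)^{1/2}\le C_{L,\lambda}\,N^{\frac1{4K+1}}\varrho_K(\delta),\qquad C_{L,\lambda}:=Ce^L\big(1+L/\sqrt\lambda\big).
\end{equation}
If $K>N/6$, then \eqref{eq:map-rate} holds for the map built in this way with $\lfloor N/6\rfloor$ steps. If $I(\pi_0)\le I_0d$, the choice $\beta=KN/(4K+1)$ replaces the factor $N^{1/(4K+1)}$ by $1+\sqrt{I_0}$.
\end{theorem}

The proof is in Appendix~\ref{app:map}. The factor $N^{1/(4K+1)}$ is bounded as soon as $K\ge\log N$. With six steps, as in the synthetic experiments of \citep{lhw}, the exponent is $12/25$.

\begin{remark}\label{rem:weak}
The uniform Lipschitz condition can be weakened as in \citep{lhw}. Suppose that, for every value of $U$, the products $\prod_{j<k}\Lip(F_{t_{j-1},t_j})$ are at most $\Lambda$ and
\[
\sum_{k=1}^K\int_{t_{k-1}}^{t_k}(t-t_{k-1})^2\|\partial_wu_\theta(\cdot,t_{k-1},t)(v-v_\theta)(\cdot,t)\|_{L^2(p_t)}^2\,\dd t\le B_u^2\,\RFM(\theta).
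\]
Then \eqref{eq:map} holds with $\Lambda$ in place of $e^L$ and $B_u$ in place of $L$. For fixed $K$, \eqref{eq:stop-basic} then gives the exponent $K/(2K+1)\ge1/3$ for every prior, and $2K/(4K+1)$ when $I(\pi_0)<\infty$. See Appendix~\ref{app:map}.
\end{remark}

\subsection{Posterior stability}

\begin{assumption}[Weight regularity]\label{ass:weight}
The weight $\ell_y$ is $L_y$-Lipschitz, takes values in $[0,M_y]$, and has $Z_y>0$.
\end{assumption}

This is Assumption 3.8 of \citep{lhw}. Let $\nu^y\propto(\ell_y\circ S)\gamma$ be the exact source posterior, so that $S_\#\nu^y=\pi^y$. The next theorem holds for any measurable $S_\theta$, including maps with a fixed schedule.

\begin{theorem}[Dimension-free posterior stability]\label{thm:post}
Under Assumption~\ref{ass:weight}, put $\eta:=L_y\mathcal E^{1/2}/Z_y$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta\le1/2$, then $\nu_\theta^y$ is well defined and $W_2^2(\nu_\theta^y,\nu^y)\le16\,\eta\log(5M_y/Z_y)$.
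\item If $\ell_y\circ S_\theta\ge m_y>0$, then $W_2(\nu_\theta^y,\nu^y)\le4\eta\sqrt{M_y/m_y}$.
\end{enumerate}
In both cases, if $S_\theta$ is Lipschitz, then
\[
W_2\big((S_\theta)_\#\nu_\theta^y,\pi^y\big)\le\Lip(S_\theta)\,W_2(\nu_\theta^y,\nu^y)+\sqrt{M_y/Z_y}\,\mathcal E^{1/2}.
\]
\end{theorem}

Part (a) replaces a factor of order $dM_y/Z_y$ in \citep[Thm.~3.9]{lhw} by $\log(5M_y/Z_y)$. Part (b) is a short application of Peyre's inequality. Its positivity condition is already required for the sampler guarantee in \citep[Assumption~A.1]{lhw}. The proof is in Appendix~\ref{app:post}. Applying Markov's inequality to \eqref{eq:map-rate} gives the following.

\begin{corollary}[End-to-end bound]\label{cor:end}
In the setting of \eqref{eq:map-rate}, let $p\in(0,1)$ and $b:=C_{L,\lambda}\,p^{-1/2}N^{1/(4K+1)}\varrho_K(\delta)$. With probability at least $1-p$ over $U$, the following hold simultaneously for all weights satisfying Assumption~\ref{ass:weight}. If $L_yb\le Z_y/2$, then
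\[
W_2\big((S_\theta)_\#\nu_\theta^y,\pi^y\big)\le8e^L\Big(\frac{L_y}{Z_y}\log\frac{5M_y}{Z_y}\Big)^{1/2}b^{1/2}+\sqrt{\frac{M_y}{Z_y}}\;b .
\]
If $\ell_y\circ S_\theta\ge m_y>0$, then
\[
W_2\big((S_\theta)_\#\nu_\theta^y,\pi^y\big)\le\bigg(8e^L\frac{L_y}{Z_y}\sqrt{\frac{M_y}{m_y}}+\sqrt{\frac{M_y}{Z_y}}\bigg)\,b .
\]
\end{corollary}

The parallel tempering guarantee \citep[Thm.~A.2]{lhw} involves the transport only through $\ell_y\circ S_\theta$, so it applies unchanged once $U$ is drawn. Under its hypotheses, running finitely many sweeps adds a geometrically decaying term to the last bound.

\subsection{Optimality of the rates}

A \emph{$K$-step rule} is a random pair consisting of a schedule $1=t_K\ge\dots\ge t_0\ge0$ and a measurable map $\Psi:\R^d\to\R^d$. Its law may depend on $K,d,\delta$, but not on the prior or the network. The rule uses the transport $\Psi\circ F_{t_0,t_1}\circ\cdots\circ F_{t_{K-1},t_K}$. We write $\hat\pi$ for the image of $\gamma$ under this transport, so the learned posterior is proportional to $\ell_y\hat\pi$. Both \eqref{eq:schedule} and the maps of \citep{lhw} are $K$-step rules.

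\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge6$ and $K\ge1$, and fix a $K$-step rule. Call an instance admissible if $\pi_0=\N(m,I_d)$ for some $m$, $v_\theta=v$, the field $u_\theta$ is smooth and $\sqrt2$-Lipschitz in $w$, and $\mathcal R(\theta)\le\delta$.
\begin{enumerate}[label=(\alph*)]
\item Some admissible instance has $\E\,W_1(\hat\pi,\pi_0)\ge c\,\varrho_K(\delta)$.
\item Let $d=1$ and let $\delta$ be below a universal constant. There are an admissible instance and a weight with $M_y,L_y\le C$ and $Z_y\ge c$ such that, with probability at least $c$, the learned posterior is undefined or at $W_2$ distance at least $c\,\varrho_K(\delta)^{1/2}$ from $\pi^y$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $W_1\le W_2\le\mathcal E^{1/2}$, part (a) bounds the transport error from below. Taking $\ell_y\equiv1$, it also bounds the posterior error for weights that are bounded below. Hence, for fixed $L\ge\sqrt2$ and $\lambda$, the bound \eqref{eq:map-rate} is sharp in $(\delta,d,K)$ up to the factor $N^{1/(4K+1)}$. It is sharp up to constants when $K\ge\log N$, and for every $K$ on the class of priors with $I(\pi_0)\le d$. Part (b) shows that the square root in the first bound of Corollary~\ref{cor:end} is unavoidable.

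\begin{remark}\label{rem:fixed}
For each deterministic schedule with $t_0=0$ and each small $\delta$, there is a one-dimensional instance that satisfies all hypotheses of \citep[Cor.~3.10]{lhw} with universal constants, has transport error at least $c\,\delta^{1/4}/K$, and has posterior error at least $c\,\delta^{1/8}/\sqrt K$. See Appendix~\ref{app:fixed}.
\end{remark}

\section{Conclusion}

With $K$ calls to an iMF network of risk $\delta$, the optimal exponent of the transport error is $2K/(4K+1)$, and a shifted geometric schedule attains it. The posterior inherits this exponent for weights that are bounded below, and half of it in general. The results concern uniformly sampled training times, and the optimal depth $\beta$ uses an upper bound on the risk. The lower bound covers compositions of steps followed by post-processing, not arbitrary ways of querying the network. We do not know whether the factor $N^{1/(4K+1)}$ is needed for rough priors.

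\appendix
\section{Proofs and clarifications}

\subsection{Local transport error}

Set
\[
G(r):=\int_r^1\|\bar q_\theta(\cdot,r,t)\|_{L^2(p_t)}^2\dd t,\qquad
\zeta(t):=\|(v-v_\theta)(\cdot,t)\|_{L^2(p_t)} .
\]
Then $\int_0^1G\le\delta$ and $\int_0^1\zeta\le\sqrt{\delta/\lambda}$. Fix $r<t$ and let $w_s=\varphi_{s,t}(w)$. For almost every $s\in[r,t]$, the chain rule gives
\[
-\frac{\dd}{\dd s}F_{r,s}(w_s)=\bar q_\theta(w_s,r,s)+(s-r)\,\partial_wu_\theta(w_s,r,s)\,(v-v_\theta)(w_s,s).
\]
The function $s\mapsto F_{r,s}(w_s)$ equals $\varphi_{r,t}(w)$ at $s=r$ and $F_{r,t}(w)$ at $s=t$. If $w\sim p_t$, then $w_s\sim p_s$. Integrating, and using the Minkowski and Cauchy--Schwarz inequalities, we obtain
\begin{equation}\label{eq:local}
\varepsilon(r,t):=\|F_{r,t}-\varphi_{r,t}\|_{L^2(p_t)}\le\sqrt{t\,G(r)}+Lt\int_r^t\zeta(s)\,\dd s .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:stop}}\label{app:stop}

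For $a>0$, let $\mu_a$ be the law of $X+\sqrt aZ$, and let $J(a):=I(\mu_a)^{1/2}$. Tweedie's formula gives $\|\E[Z\mid X+\sqrt aZ]\|_{L^2}=\sqrt a\,J(a)$, so $J(a)\le\sqrt{d/a}$. Convolution decreases Fisher information, so $J$ is nonincreasing and $J\le I(\pi_0)^{1/2}$.

We use three standard facts about the heat flow as the Wasserstein gradient flow of $H(\mu)=\int\mu\log\mu$ \citep[Ch.~11]{ags}. The curve $(\mu_s)_{s>0}$ is locally absolutely continuous in $W_2$ with speed $J(s)/2$. The entropy satisfies $\frac{\dd}{\dd s}H(\mu_s)=-J(s)^2/2$. For $\nu$ with finite entropy and second moment, $\frac{\dd}{\dd s}W_2^2(\mu_s,\nu)\le H(\nu)-H(\mu_s)$ for almost every $s$. For $0<a'<a$ these imply
\begin{equation}\label{eq:sandwich}
\tfrac12(a-a')J(a)\le W_2(\mu_{a'},\mu_a)\le\tfrac12(a-a')J(a').
\end{equation}
The upper bound integrates the speed. For the lower bound take $\nu=\mu_a$, note that $H(\mu_a)-H(\mu_s)\le-\frac12(a-s)J(a)^2$ for $s\le a$, and integrate over $[a',a]$.

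\medskip\noindent\underline{Reduction to Fisher information:}

Put $\sigma(t)=t/(1-t)$ and $Y_t=\varphi_{t,1}(Z)/(1-t)$, so that $Y_t\sim\mu_{\sigma(t)^2}$. Since $w+(1-t)v(w,t)=\E[Z\mid W_t=w]$ and $\sigma'(t)=(1-t)^{-2}$, we have $\|\dot Y_t\|_{L^2}=\sigma'(t)\sigma(t)J(\sigma(t)^2)$. Hence
\begin{equation}\label{eq:theta-J}
\Theta(\beta)\le\frac12\int_0^{\bar\sigma^2}J(a)\,\dd a,\qquad\bar\sigma:=\sigma(e^{-\beta})\in[e^{-\beta},2e^{-\beta}].
\end{equation}
The two bounds on $J$ above give \eqref{eq:stop-basic}.

\medskip\noindent\underline{Comparing two noise levels:}

The next lemma shows that if a map whose displacement has a small Lipschitz constant approximately reverses one step of the heat flow, then the Fisher information changes little at that scale.

\begin{lemma}\label{lem:heat}
Let $0<a'\le a/4$. Suppose that $T:\R^d\to\R^d$ satisfies $\Lip(T-\mathrm{id})\le\alpha$ and $W_2(T_\#\mu_a,\mu_{a'})\le\epsilon$. Then
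\[
J(a)\le(1+\alpha)^5\Big[J(4a)+C\big(\epsilon/a+\alpha\sqrt{d/a}\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $\Delta=a-a'\in[3a/4,a)$ and $\rho_i=\mu_{a+i\Delta}$ for $-1\le i\le5$. Choose $Y\sim\mu_a$ and $Y'\sim\mu_{a'}$ with $\|T(Y)-Y'\|_{L^2}\le\epsilon$. For $0\le i\le5$, let $B\sim\N(0,i\Delta I_d)$ be independent of $(Y,Y')$. The hypothesis on $T-\mathrm{id}$ gives
\[
\|T(Y+B)-(Y'+B)\|\le\|T(Y)-Y'\|+\alpha\|B\|.
\]
Therefore $W_2(T_\#\rho_i,\rho_{i-1})\le\epsilon':=\epsilon+\alpha\sqrt{5ad}$. Since $T$ is $(1+\alpha)$-Lipschitz, for $0\le i\le4$,
\[
W_2(\rho_{i-1},\rho_i)\le2\epsilon'+W_2(T_\#\rho_i,T_\#\rho_{i+1})\le2\epsilon'+(1+\alpha)W_2(\rho_i,\rho_{i+1}).
\]
Iterating gives $W_2(\rho_{-1},\rho_0)\le(1+\alpha)^5[W_2(\rho_4,\rho_5)+10\epsilon']$. By \eqref{eq:sandwich}, the left side is at least $\Delta J(a)/2$. Also $W_2(\rho_4,\rho_5)\le\Delta J(4a)/2$, because $a+4\Delta\ge4a$. Dividing by $\Delta/2$ proves the claim.
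\end{proof}

\noindent\underline{Obtaining the maps from the network:}

For $j\ge1$ let $s_j=1/(2^j+1)$. Then $\sigma(s_j)=2^{-j}$ and $s_{j+1}-s_{j+2}\ge s_j/8$. Choose $r_j\in(s_{j+2},s_{j+1})$ at which $G$ is at most its average over that interval, and put $\varepsilon_j=\varepsilon(r_j,s_j)$. Then $s_jG(r_j)\le8\int_{s_{j+2}}^{s_{j+1}}G$. These intervals are disjoint and $\sum_js_j\le1$, so \eqref{eq:local} gives
\begin{equation}\label{eq:sum-eps}
\sum_{j=1}^n\varepsilon_j\le\sqrt{8n\delta}+L\sqrt{\delta/\lambda}\qquad(n\ge0).
\end{equation}
Define
\[
T_j(x):=\frac{F_{r_j,s_j}((1-s_j)x)}{1-r_j}=x-\frac{s_j-r_j}{1-r_j}\Big[x+u_\theta\big((1-s_j)x,r_j,s_j\big)\Big].
\]
With $\bar L=1+L$, we have $\Lip(T_j-\mathrm{id})\le\bar Ls_j\le\bar L2^{-j}$. If $F_{r_j,s_j}$ is replaced by $\varphi_{r_j,s_j}$ in this definition, the resulting map pushes $\mu_a$ exactly to $\mu_{a'}$, where $a=4^{-j}$ and $a'=\sigma(r_j)^2\le a/4$. Hence $W_2((T_j)_\#\mu_a,\mu_{a'})\le2\varepsilon_j$. Writing $J_j=J(4^{-j})$, Lemma~\ref{lem:heat} yields
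\[
J_j\le(1+\bar L2^{-j})^5\Big[J_{j-1}+C\big(4^j\varepsilon_j+\bar L\sqrt d\big)\Big]\qquad(j\ge1).
\]
Let $j_0=\lceil\log_2\bar L\rceil$. For $0\le j\le j_0$ we use instead $J_j\le2^j\sqrt d\le2\bar L\sqrt d$. Since $\prod_{j>j_0}(1+\bar L2^{-j})^5\le e^5$, iterating from $j_0$ gives
\begin{equation}\label{eq:Jbound}
J_i\le C\Big[(i+1)\bar L\sqrt d+\sum_{j=1}^i4^j\varepsilon_j\Big]\qquad(i\ge0).
\end{equation}

\noindent\underline{Summing over scales:}

Choose $n\ge0$ with $2^{-n-1}<\bar\sigma\le2^{-n}$. Then $n\le2\beta$ and $4^{-n}\le16e^{-2\beta}$. In \eqref{eq:theta-J}, use $J(a)\le\sqrt{d/a}$ for $a\le4^{-2n}$. For larger $a$, use monotonicity and \eqref{eq:Jbound}. This gives
\[
\Theta(\beta)\le4^{-n}\sqrt d+\frac32\sum_{i=n+1}^{2n}4^{-i}J_i\le C\Big[(n+1)4^{-n}\bar L\sqrt d+\sum_{j=1}^{2n}\varepsilon_j\Big].
\]
Together with \eqref{eq:sum-eps}, this proves \eqref{eq:stop}. \qed

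\subsection{Proof of Theorem~\ref{thm:map} and details on Remark~\ref{rem:weak}}\label{app:map}

\noindent\underline{Composing the steps:}

Starting from $\varphi_{t_0,1}=\varphi_{t_0,t_1}\circ\cdots\circ\varphi_{t_{K-1},t_K}$, replace the exact steps by learned ones from left to right. At the $k$th replacement, the input of the changed step has law $p_{t_k}$. The learned steps applied after it have Lipschitz constant at most $\prod_j(1+L(t_j-t_{j-1}))\le e^L$. By \eqref{eq:local} and $t_0<1/2$,
\begin{equation}\label{eq:telescope}
\mathcal E^{1/2}\le2e^L\sum_{k=1}^K\varepsilon(t_{k-1},t_k)+\Theta(\beta)
\le2e^L\Big[\sum_{k=1}^K\sqrt{t_kG(t_{k-1})}+L\sqrt{\delta/\lambda}\Big]+\Theta(\beta).
\end{equation}

\noindent\underline{Averaging over the shift:}

We have $t_k\le e^Dt_{k-1}$ for $1\le k\le K$. For $k<K$, the time $t_k$ has density $1/(\kappa r)$ on $[e^{-(K-k)D},e^{\kappa-(K-k)D}]$. Since $\kappa\le D$, these intervals lie in $[0,1]$ and do not overlap. Hence
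\[
\E_U\Big[\sum_{k=1}^K\sqrt{t_kG(t_{k-1})}\Big]^2\le Ke^D\sum_{k=0}^{K-1}\E_U[t_kG(t_k)]\le\frac{Ke^D}{\kappa}\int_0^1G\le e\,\Gamma_K(\beta)\,\delta .
\]
The last step uses $K/\kappa=\max\{1,K^2/\beta\}$ and $D\le1+\beta/K$. Minkowski's inequality now gives \eqref{eq:map}.

\medskip\noindent\underline{Choosing the depth:}

Since $e^x\ge x^2$ for $x\ge0$, we have $\Gamma_K(\beta)\ge\beta\ge1$. Thus \eqref{eq:map} and \eqref{eq:stop} give
\[
(\E_U\mathcal E)^{1/2}\le Ce^L\big(1+L/\sqrt\lambda\big)\Big[\sqrt{\Gamma_K(\beta)\delta}+\sqrt d\,\beta e^{-2\beta}\Big].
\]
For $\beta=K(N+2\log N)/(4K+1)$ we have $N/5\le\beta\le N$ and $e^{\beta/K}=(dN^2/\delta)^{1/(4K+1)}$. It follows that $d\beta^2e^{-4\beta}\le\delta e^{\beta/K}$ and $\Gamma_K(\beta)\le5(1+K^2/N)e^{\beta/K}$. This proves \eqref{eq:map-rate} for $K\le N/6$.

For $K'=\lfloor N/6\rfloor\ge N/12$, both $N^{1/(4K'+1)}$ and $(d/\delta)^{1/(8K'+2)}$ are bounded by universal constants. So $K'$ steps give an error of at most a constant multiple of $C_{L,\lambda}\sqrt{\delta N}$, which covers $K>N/6$.

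If $I(\pi_0)\le I_0d$ and $\beta=KN/(4K+1)$, then $de^{-4\beta}=\delta e^{\beta/K}=\delta(d/\delta)^{1/(4K+1)}$. Using \eqref{eq:stop-basic} in place of \eqref{eq:stop} gives the last claim of the theorem. \qed

\medskip
In the setting of Remark~\ref{rem:weak}, leave the Jacobian term unbounded in the derivation of \eqref{eq:local}. By Cauchy--Schwarz in time, its sum over the $K$ steps is at most $B_u\sqrt{\delta/\lambda}$. The outer Lipschitz constants in \eqref{eq:telescope} are at most $\Lambda$, and the averaging step is unchanged. The exponent $K/(2K+1)$ follows from the first bound in \eqref{eq:stop-basic} with $\beta=KN/(2K+1)$.

\subsection{Proof of Theorem~\ref{thm:post}}\label{app:post}

Write $g=\ell_y\circ S$, $g'=\ell_y\circ S_\theta$ and $Z'=\int g'\dd\gamma$, and let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$. Then $|Z'-Z_y|\le\|g'-g\|_2\le\eta Z_y$.

\medskip\noindent\underline{Part (a):}

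Here $Z'\ge Z_y/2>0$. Let $\bar\nu=\bar Z^{-1}\max\{g,g'\}\gamma$, where $\bar Z\ge Z_y$ is the normalizing constant. Then $\bar\nu=(1-p)\nu^y+p\,\rho$, where $p=\bar Z^{-1}\int(g'-g)_+\dd\gamma\le\eta$ and $\rho$ is the probability measure proportional to $(g'-g)_+\gamma$. If $p=0$ then $\bar\nu=\nu^y$. Otherwise, Jensen's inequality gives
\[
\KL(\rho\|\gamma)\le\log\Big\|\frac{\dd\rho}{\dd\gamma}\Big\|_2^2\le2\log\frac\eta p,\qquad\text{while}\qquad\KL(\nu^y\|\gamma)\le\log\frac{M_y}{Z_y}.
\]
Talagrand's inequality \citep{talagrand} states that $W_2^2(\mu,\gamma)\le2\KL(\mu\|\gamma)$ for every probability measure $\mu$. Leave the common part $(1-p)\nu^y$ in place, and compare the remaining parts through $\gamma$. Since $p\log(\eta/p)\le\eta/e$,
\[
W_2^2(\bar\nu,\nu^y)\le p\,W_2^2(\rho,\nu^y)\le4p\Big[2\log\frac\eta p+\log\frac{M_y}{Z_y}\Big]\le4\eta\Big[\frac2e+\log\frac{M_y}{Z_y}\Big].
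\]
Exchanging $g$ and $g'$ gives the same bound for $W_2^2(\bar\nu,\nu_\theta^y)$, with $M_y/Z'\le2M_y/Z_y$ in the logarithm. As $2/e+\log2<\log5$, both quantities are at most $4\eta\log(5M_y/Z_y)$. The triangle inequality proves (a).

\medskip\noindent\underline{Part (b):}

Peyre's inequality \citep{peyre} states that
\[
W_2(\mu,\nu)\le2\sup\Big\{\Big|\int\phi\,\dd(\mu-\nu)\Big|:\ \int\|\nabla\phi\|^2\dd\mu\le1\Big\}.
\]
The density of $\nu_\theta^y-\nu^y$ with respect to $\gamma$ is
\[
h=\frac{g'-g}{Z_y}+\frac{g'}{Z'}\cdot\frac{Z_y-Z'}{Z_y}.
\]
It has mean zero, and $\|h\|_2\le\eta(1+\sqrt{M_y/Z'})\le2\eta\sqrt{M_y/Z'}$. By the Gaussian Poincar\'e inequality and $\gamma\le(Z'/m_y)\nu_\theta^y$,
\[
\Big|\int\phi h\,\dd\gamma\Big|\le\|h\|_2\|\nabla\phi\|_2\le2\eta\sqrt{M_y/m_y}\,\|\nabla\phi\|_{L^2(\nu_\theta^y)}.
\]
Taking $\mu=\nu_\theta^y$ proves (b).

\medskip\noindent\underline{Data space:}

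As in \citep{lhw}, compare both measures with $(S_\theta)_\#\nu^y$. Its distance to $(S_\theta)_\#\nu_\theta^y$ is at most $\Lip(S_\theta)W_2(\nu_\theta^y,\nu^y)$. Its distance to $\pi^y$ is at most $\|S_\theta-S\|_{L^2(\nu^y)}\le\sqrt{M_y/Z_y}\,\mathcal E^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\underline{A family of instances:}

Let $\pi_0=\N(m,I_d)$ and $\chi_t=\sqrt{(1-t)^2+t^2}$. The exact flow is
\[
\varphi_{r,t}(w)=(1-r)m+\frac{\chi_r}{\chi_t}\big(w-(1-t)m\big).
\]
Its average velocity $u=(w-\varphi_{r,t}(w))/(t-r)$ extends smoothly to $\R^d\times[0,1]^2$ and has zero residual. It is $\sqrt2$-Lipschitz in $w$, because $|\chi_t'|\le1$ and $1/\sqrt2\le\chi_t\le1$. Let $\xi$ be the first coordinate vector. For a smooth $f\ge0$ on $[0,1]^2$, put $v_\theta=v$ and
\[
u_\theta(w,r,t)=u(w,r,t)-\chi_r\,\xi\int_0^1f\big(r,r+s(t-r)\big)\,\dd s .
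\]
Then $F_{r,t}=\varphi_{r,t}+\chi_r\xi\int_r^tf(r,s)\,\dd s$ and $\bar q_\theta=-\chi_rf(r,t)\xi$. So the instance $(m,f)$ is admissible whenever $\iint f^2\le\delta$.

In the coordinate $(w-(1-t)m)/\chi_t$, the step $F_{r,t}$ is a translation by $\xi\int_r^tf(r,s)\,\dd s$. Along a schedule, the input of $\Psi$ is therefore
\begin{equation}\label{eq:output}
(1-t_0)m+\chi_{t_0}(Z+A_f\xi),\qquad A_f:=\sum_{k=1}^K\int_{t_{k-1}}^{t_k}f(t_{k-1},t)\,\dd t .
\end{equation}

\noindent\underline{One residual that affects every deep schedule:}

\begin{lemma}\label{lem:f}
Let $\beta\ge1$. Set $\Gamma^*=\Gamma_K(\beta)$ if $K\le\beta$, and $\Gamma^*=\beta$ otherwise. There is a smooth $f_*\ge0$ with $\iint f_*^2\le\delta$ such that every $K$-step schedule with $t_0\le e^{-\beta}$ satisfies
\[
\sqrt{\delta\Gamma^*/(2e)}\le A_{f_*}\le(\beta+1)\sqrt{\delta e^\beta}.
\]
\end{lemma}

\begin{proof}
Let $k_*=\min\{K,\beta\}$ and $D_*=(\beta-k_*)/K$. Define
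\[
\mathcal I=\bigcup_{j=0}^{K-1}[jD_*,jD_*+k_*]\subset[0,\beta],\qquad
\Omega=\{(r,t):\ \log(1/t)\in\mathcal I,\ 0\le r\le e^{-D_*}t\}.
\]
The set $\Omega$ is compact, and $Q:=\iint_\Omega t^{-2}=e^{-D_*}|\mathcal I|$. Since $1\le|\mathcal I|\le\min\{Kk_*,\beta\}$, we have $Q\ge e^{-\beta}$ and $k_*^2/Q\ge\Gamma^*/e$. Choose a smooth $\psi$ with $\mathbf 1_\Omega\le\psi\le1$ that vanishes for $t\le e^{-\beta-1}$ and satisfies $\iint\psi^2t^{-2}\le2Q$. Put $f_*=\sqrt{\delta/(2Q)}\,\psi/t$. The bound on $\iint f_*^2$ and the upper bound on $A_{f_*}$ follow directly.

For the lower bound, let $x_j=\log(1/t_{K-j})\in[0,\infty]$ and $o_j=x_j-jD_*$. Then $o_0=0$ and $o_K\ge k_*$. Hence the sets $O_j=[o_j,o_{j+1})\cap[0,k_*)$, $0\le j<K$, some of which may be empty, cover $[0,k_*)$. If $o\in O_j$ and $x=o+jD_*$, then $x\in\mathcal I$, $x\ge x_j$ and $x+D_*<x_{j+1}$. So $t=e^{-x}$ lies in $(t_{K-j-1},t_{K-j}]$, and $(t_{K-j-1},t)\in\Omega$. Since $|\dd t|/t=|\dd x|$, the step over this interval contributes at least $\sqrt{\delta/(2Q)}\,|O_j|$ to $A_{f_*}$. Summing over $j$ gives $A_{f_*}\ge k_*\sqrt{\delta/(2Q)}$.
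\end{proof}

We now fix $\beta$. If $K\le N/6$, let $\omega=1+K^2/N\le e^{K/6}$ and $\beta=K(N-\log\omega)/(4K+1)$. Then $K\le\beta\le N/4$, $\Gamma^*\ge\frac12\omega e^{\beta/K}$, and
\[
de^{-4\beta}=\delta\omega e^{\beta/K}=\omega^{-1/(4K+1)}\varrho_K(\delta)^2\ge c\,\varrho_K(\delta)^2 .
\]
If $K>N/6$, let $\beta=N/6$. Then $\Gamma^*=N/6$ and $de^{-4\beta}=\delta e^{N/3}\ge\delta N/3$. In both cases,
\begin{equation}\label{eq:balance}
1\le\beta\le N/4,\qquad\min\big\{\sqrt{\delta\Gamma^*},\ \sqrt d\,e^{-2\beta}\big\}\ge c\,\varrho_K(\delta).
\end{equation}
Let $R=\max\{1,(\beta+1)\sqrt{2\delta e^\beta}\}$. Independently of the rule, draw an instance from the equal mixture of three families:
\begin{enumerate}[label=(\Roman*)]
\item $f=0$ and $m$ uniform on $\{-1,1\}^d$;
\item $f=f_*$ and $m=s\xi$, with $s$ uniform on $[0,R]$;
\item $f=0$ and $m=s\xi$, with $s$ uniform on $[0,2R]$.
\end{enumerate}
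By Fubini's theorem, it suffices to prove the bounds for this random instance and each fixed realization of the schedule and of $\Psi$.

\medskip\noindent\underline{Part (a), schedules with $t_0\le e^{-\beta}$:}

Put $A=\chi_{t_0}A_{f_*}/(1-t_0)$. Since $1\le\chi_{t_0}/(1-t_0)\le\sqrt2$, Lemma~\ref{lem:f} and \eqref{eq:balance} give $c\,\varrho_K(\delta)\le A\le R$. By \eqref{eq:output}, the instances $(s\xi,f_*)$ and $((s+A)\xi,0)$ produce the same law $\hat\pi$. Their priors are at $W_1$ distance $A$, so their two errors sum to at least $A$. Averaging over $s\in[0,R]$, the mean error in (II) plus twice the mean error in (III) is at least $A$.

\medskip\noindent\underline{Part (a), schedules with $t_0>e^{-\beta}$:}

Let $B$ be a uniform sign, and let $Z_1,Z_2$ be standard normal, all independent. Put $Y=B+Z_1$, and let $\mathsf m(\sigma)$ be the minimum mean squared error for estimating $B$ from $Y+\sigma Z_2$. The optimal estimator is $\tanh((Y+\sigma Z_2)/(1+\sigma^2))$. By orthogonality of conditional expectations,
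\[
\mathsf m(\sigma)-\mathsf m(0)=\E\Big[\tanh Y-\tanh\frac{Y+\sigma Z_2}{1+\sigma^2}\Big]^2 .
\]
By Fatou's lemma, the right side divided by $\sigma^2$ has lower limit at least $\E\cosh^{-4}Y>0$ as $\sigma\downarrow0$. Since $\mathsf m$ is nondecreasing, $\mathsf m(\sigma)-\mathsf m(0)\ge c\min\{\sigma^2,1\}$ for all $\sigma\in[0,\infty]$.

In family (I), the input of $\Psi$ is a known multiple of $m+\sqrt{1+\sigma^2}\,Z$, where $\sigma=\sigma(t_0)>e^{-\beta}$. (If $t_0=1$, the input is independent of $m$, and we take $\sigma=\infty$.) Let $\phi_m(x)=\|m-\tanh x\|^2$, with $\tanh$ applied to each coordinate. The coordinates of the observation are independent, so $\E_m\int\phi_m\dd\hat\pi\ge d\,\mathsf m(\sigma)$. On the other hand, $\int\phi_m\dd\pi_0=d\,\mathsf m(0)$. Therefore
\begin{equation}\label{eq:mmse}
\E_m\int\phi_m\,\dd(\hat\pi-\pi_0)\ge c\,d\,e^{-2\beta}.
\end{equation}
Each $\phi_m$ is $4\sqrt d$-Lipschitz. Hence $\E_mW_1(\hat\pi,\pi_0)\ge c\sqrt d\,e^{-2\beta}\ge c\,\varrho_K(\delta)$, and (a) is proved.

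\medskip\noindent\underline{Part (b):}

Let $d=1$. As $\delta\to0$, we have $\varrho_K(\delta)\to0$ uniformly in $K$. Also $\beta\le N/4$ gives $R=1$ for small $\delta$, so $m\in[-1,2]$. Define
\[
\mathsf d(\mu,\nu)=\max_{b=\pm1}\Big|\int\phi_b\,\dd(\mu-\nu)\Big| .
\]
We first show that $\mathsf d(\hat\pi,\pi_0)\ge c\,\varrho_K(\delta)$ with probability at least $1/6$ over the instance. If $t_0>e^{-\beta}$, then \eqref{eq:mmse} gives this for one of the two instances in (I). Suppose $t_0\le e^{-\beta}$. The function $s\mapsto\int\phi_{-1}\dd\N(s,1)$ has derivative at least $c$ on $[0,2]$. So for each $s\in[0,1]$, the inequality holds for at least one of the instances $(s,f_*)$ and $(s+A,0)$, and the claim follows.

It remains to detect this discrepancy with a weight. Let $h_1,\dots,h_4$ be the continuous piecewise linear partition of unity with supports $(-\infty,1]$, $[0,3]$, $[2,5]$ and $[4,\infty)$. Consider the twelve nonnegative bounded Lipschitz functions $h_i$, $h_i\phi_1$ and $h_i\phi_{-1}$. Each has $\pi_0$-integral at least $c$, uniformly in $m\in[-1,2]$. Join two of them when their indices $i$ differ by at least two. This graph is connected, and the supports of joined functions are at distance at least one.

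Each edge $\{g,g'\}$ defines a weight $\ell_y=g+g'$ with $M_y,L_y\le C$ and $Z_y\ge c$. The true and learned posteriors give the support of $g$ the masses
\[
P=\frac{\pi_0(g)}{\pi_0(g)+\pi_0(g')}\in[c,1-c],\qquad\hat P=\frac{\hat\pi(g)}{\hat\pi(g)+\hat\pi(g')},
\]
where $\mu(g)=\int g\,\dd\mu$. Their squared $W_2$ distance is at least $|P-\hat P|$, since that much mass must cross the gap.

Suppose that for every edge the learned posterior is defined and this squared distance is at most $\epsilon$, where $\epsilon$ is below a small universal constant. Then the ratios $\tau_g=\hat\pi(g)/\pi_0(g)$ are positive, and along every edge
\[
|\log\tau_g-\log\tau_{g'}|=\Big|\log\frac{\hat P}{1-\hat P}-\log\frac P{1-P}\Big|\le C\epsilon .
\]
By connectedness, all twelve logarithms lie within $C\epsilon$ of each other. Since $\sum_i\pi_0(h_i)\tau_{h_i}=1=\sum_i\pi_0(h_i)$, every ratio is within $C\epsilon$ of $1$. Summing over $i$ gives $\mathsf d(\hat\pi,\pi_0)\le C\epsilon$.

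Consequently, whenever $\mathsf d(\hat\pi,\pi_0)\ge c\,\varrho_K(\delta)$, some edge has a learned posterior that is undefined or has squared error at least $c\,\varrho_K(\delta)$. Choosing the edge uniformly at random and applying Fubini's theorem proves (b). \qed

\subsection{Details on Remark~\ref{rem:fixed}}\label{app:fixed}

Choose $k$ with $t_k-t_{k-1}\ge1/K$. Let $\psi:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. In the family of Appendix~\ref{app:lower}, take $d=1$, $m=0$, $h=\sqrt{\delta/2}$ and
\[
f(r,t)=\sqrt h\,\psi\big((r-t_{k-1})/h\big).
\]
The risk is at most $2h^2=\delta$. The function $G(r)=(1-r)\chi_r^2\,h\,\psi((r-t_{k-1})/h)^2$ has a universal Lipschitz constant, as required by \citep[Assumption~3.3]{lhw}. The spatial hypotheses of \citep{lhw} hold because $u_\theta$ is $\sqrt2$-Lipschitz.

By \eqref{eq:output}, the learned prior is $\N(A_f,1)$ with $\sqrt h/K\le A_f\le\sqrt h$. So the transport error and $\mathsf d(\hat\pi,\pi_0)$ are both at least $c\,\delta^{1/4}/K$. The learned prior has full support, so all posteriors in the proof of Theorem~\ref{thm:lower}(b) are defined. That proof then gives a weight with posterior error at least $c\,\delta^{1/8}/\sqrt K$.

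\end{document}
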